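# Minimax Optimal Online Learning in Reproducing Kernel Hilbert Space With Persistently Exciting Non-Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a function in a reproducing kernel Hilbert space (RKHS) can be learned from a dependent, non-stationary data stream that is only known to be persistently exciting. This means that its conditional auto-covariance operators, averaged over windows of fixed length, dominate an operator $R$. We run the constant-gain stochastic gradient recursion through the data in reverse order and average its iterates. Without knowing $R$, this algorithm satisfies the classical risk bound for i.i.d. data with covariance $R$. Under a logarithmic source condition, it also estimates all linear functionals at the Cramér–Rao level. We deduce that, for every bounded function class, the minimax risk over persistently exciting streams is governed by the i.i.d. minimax risk. On source ellipsoids, even the exact asymptotic constant is unchanged. No mixing or slow variation is assumed, and the inputs may be generated by feedback. Under the same condition, kernel ridge regression and the usual forward algorithm can lose a power of the sample size.

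## I. Introduction

Supervised learning in an RKHS recovers an unknown function from noisy values at random inputs. For independent and identically distributed (i.i.d.) inputs, the best attainable accuracy is known, as are algorithms that attain it. In identification and control, however, inputs drift and react to earlier outputs. Often the only available guarantee is that they keep exciting the system. This paper determines the attainable accuracy under that guarantee alone.

### I.1 Learning in RKHS with i.i.d. data

Caponnetto and De Vito ([2]) and Blanchard and Mücke ([3]) obtained the minimax rates in terms of a source condition and the spectrum of the covariance operator. Tarrès and Yao ([4]) analyzed the online regularized algorithm. Dieuleveut and Bach ([5]) reached the spectrum-dependent rates by combining large gains with Polyak–Juditsky averaging ([6]). For general classes, the minimax rate is described by local metric entropy ([7], [8]). For ellipsoids in Gaussian white noise, Pinsker ([9]) found the exact constant.

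### I.2 Learning in RKHS with non-i.i.d. data

Smale and Zhou ([10]) treated independent inputs whose distributions converge. Ma et al. ([11]) obtained optimal rates for an i.i.d. sample under covariate shift. Ziemann and Tu ([12]) obtained i.i.d.-type rates after a burn-in, under hypercontractivity and weak dependence conditions. Self-normalized bounds ([13], [14]) allow arbitrary feedback. They involve the log-determinant of the whole design, which can be polynomially larger than the effective dimension of the guaranteed excitation.

Our starting point is the work of Chen, Li and Zhang ([1]), who introduced the *RKHS persistence of excitation* (PE) condition. They proved consistency of the online regularized algorithm when PE holds and a random regularization path varies slowly. Their results leave open what PE is worth by itself, and whether it supports the optimal i.i.d. rates.

### I.3 Finite-dimensional estimation with adaptively collected data

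The stochastic PE condition is due to Guo ([15]). Shen et al. ([16]) proved i.i.d.-type rates for stochastic gradient descent when the conditional covariance dominates a positive multiple of the identity. That hypothesis cannot hold for a bounded kernel in infinite dimensions. When only the realized design is constrained, the error of even a single linear functional must grow with the dimension ([17], [18]). Lin et al. ([19]) avoided this loss by assuming that most coordinates of the input are i.i.d.

Time reversal is a known device in this area. Deshpande et al. ([20]) observed that their decorrelated estimator is the last iterate of a reversed gradient pass, so that its weights are adapted. They work in finite dimension, and under a conditional covariance lower bound their variance bound loses a logarithmic factor. Jain et al. ([21]) used reversal within buffers, together with averaging, to identify stable linear systems. We take the idea of reversal from these works.

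### I.4 Main contributions

We show that persistently exciting data are, in the minimax sense, as informative as i.i.d. data.

1. The averaged reversed algorithm estimates every linear functional with a dimension-free error, asymptotically at the Cramér–Rao level (Theorem 4.1).
2. It satisfies the classical i.i.d. bias–variance bound, with the effective dimension of the excitation operator, without knowing that operator (Theorem 4.2).
3. For every bounded subset of the RKHS, the minimax risk under PE is controlled from both sides by i.i.d. minimax risks (Theorem 4.3).
4. On source ellipsoids, the minimax risk under PE is asymptotically equal to Pinsker's (Theorem 4.4).

The main tool is an energy estimate for the adjoint of the reversed recursion. The adjoint runs forward in time and accumulates a balancing residual, in the spirit of Blackwell's approachability ([22]). Its analysis needs only a lower bound on the conditional covariances, and never compares those of different windows.

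Sections II and III describe the model and the algorithm, and Section IV states the main results. Section V treats independent data. Section VI shows that the standard algorithms fail under feedback, and Section VII concludes. All proofs are in the appendices.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the RKHS inner product and norm, and $\succeq$ for the operator order. For an operator $Q\succeq0$, we write $Q+\lambda$ for $Q+\lambda I$ and put
$$\|g\|_Q^2=\langle g,Qg\rangle,\qquad \|g\|^2_{Q^{-1}}=\lim_{\lambda\downarrow0}\langle g,(Q+\lambda)^{-1}g\rangle\in[0,\infty].$$
The letter $C$ denotes a universal constant that may change from line to line.

## II. Learning model and excitation condition

Let $\mathscr H_K$ be the RKHS of a kernel $K$ on $\mathscr X\subseteq\mathbb R^d$, and let $K_x=K(\cdot,x)$. We observe $(x_k,y_k)$, where
$$y_k=f^\star(x_k)+v_k,\qquad k=0,1,\dots\tag{1}$$
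Put $H_k=K_{x_k}\otimes K_{x_k}$, so that $H_kf=f(x_k)K_{x_k}$. For a probability measure $\nu$ on $\mathscr X$, put $L_\nu=\int K_x\otimes K_x\,\mathrm d\nu$. Then $\|f\|_{L_\nu}=\|f\|_{L^2(\nu)}$.

**Assumption 2.1.** The kernel is measurable, $\mathscr H_K$ is separable, $\kappa=\sup_xK(x,x)\in(0,\infty)$, and $f^\star\in\mathscr H_K$.

**Assumption 2.2.** The pairs $(x_k,v_k)$ are adapted to a filtration $\{\mathcal F_k,k\ge-1\}$, $\mathbb Ev_k^2<\infty$, and for some $\beta>0$,
$$\mathbb E[v_kK_{x_k}|\mathcal F_{k-1}]=0,\qquad \mathbb E[v_k^2H_k|\mathcal F_{k-1}]\preceq\beta\,\mathbb E[H_k|\mathcal F_{k-1}]\quad\text{a.s.}$$

**Remark 2.1.** Assumption 2.2 holds if $v_k$ has mean zero and variance at most $\beta$ given $\mathcal F_{k-1}$ and $x_k$. Its variance condition is the conditional form of the one in [5]. It replaces the bound on $\mathbb E[v_k^2|\mathcal F_{k-1}]$ used in [1].

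Fix an integer $h\ge1$ and divide time into consecutive windows of length $h$. The window containing $i$ starts at $[i]=h\lfloor i/h\rfloor$. Define
$$T_i=\frac1h\sum_{j=[i]}^{[i]+h-1}\mathbb E\big[H_j\,|\,\mathcal F_{[i]-1}\big].\tag{2}$$

**Definition 2.1.** Let $R\succeq0$ be a deterministic operator. The data stream satisfies $\mathrm{PE}(R,h)$ if $T_i\succeq R$ a.s. for all $i$.

**Remark 2.2.** This is the condition of [1], divided by $h$ and imposed only on disjoint windows. We do not require $R$ to be strictly positive. Random $R$, which [1] allows, is discussed in Remark 4.2.

The condition admits closed-loop systems. Let $x_{k+1}=f^\star(x_k)+d_k+v_k$ on $\mathbb R$, with fixed $x_0$, i.i.d. Gaussian noise, and any uniformly bounded control $d_k$ determined by $x_0,\dots,x_k$. Given $v_0,\dots,v_{k-1}$, the density of $x_{k+1}$ is bounded below on any fixed compact interval. Hence $\mathrm{PE}(cL_\nu,2)$ holds for some $c>0$, with $\nu$ uniform on that interval.

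Our bounds involve the effective dimension, an approximation error and an effective noise level:
$$\mathcal N(\lambda)=\operatorname{tr}R(R+\lambda)^{-1},\qquad \mathcal D(\lambda)=\lambda\|f^\star\|^2_{(R+\lambda)^{-1}},\qquad \sigma^2=\beta+\kappa h\|f^\star\|^2 .$$
We always have $\mathcal D(\lambda)\le\|f^\star\|^2$. If $R$ is strictly positive, then $\mathcal D(\lambda)\to0$ as $\lambda\to0$. On the source ellipsoid
$$\Theta_s=\{R^sg:\|g\|\le B\},$$
we have $\mathcal D(\lambda)\le B^2\lambda^{2s}$ for $0\le s\le\frac12$, and $\mathcal D(\lambda)\le B^2\kappa^{2s-1}\lambda$ for $s>\frac12$.

## III. Reversed learning algorithm in RKHS

### III.1 The algorithm

The online regularized algorithm of [1] and [4] is
$$f_{k+1}=f_k-a_k\big((f_k(x_k)-y_k)K_{x_k}+\lambda_kf_k\big).\tag{3}$$
We use the same step with a constant gain and no explicit regularization, and we process the newest observation first.

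Given $n$ observations, choose a gain $a>0$ and an integer $1\le m\le n$. Put
$$\tau_k=\min\Big\{1,\frac{n-k}m\Big\},\qquad S=\sum_{k=0}^{n-1}\tau_k=n-\frac{m-1}2\ge\frac n2 .$$
Starting from $g_n=0$, compute $g_k$ for $k=n-1,\dots,0$ and average:
$$g_k=g_{k+1}-a\big(g_{k+1}(x_k)-\tau_ky_k\big)K_{x_k},\qquad \hat f_n=\frac1S\sum_{k=0}^{n-1}g_k.\tag{4}$$
The factors $\tau_k$ switch the outputs on gradually during the first $m$ steps. This reduces the effect of the initial value.

### III.2 The adjoint equation

For $u\in\mathscr H_K$, define
$$r_0=0,\qquad z_k=r_k+u,\qquad r_{k+1}=(I-aH_k)z_k,\qquad \bar r=\frac1m\sum_{k=n-m+1}^nr_k,\tag{5}$$
and put $w_k=az_k(x_k)$.

**Proposition 3.1.** For every $u\in\mathscr H_K$, we have $S\langle u,\hat f_n\rangle=\sum_{k<n}\tau_kw_ky_k$ and
$$S\langle u,\hat f_n-f^\star\rangle=\sum_{k<n}\tau_kw_kv_k-\langle\bar r,f^\star\rangle.\tag{6}$$

*Proof.* Appendix A.

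Since $z_k$ is $\mathcal F_{k-1}$-measurable, the sum in (6) is a martingale however the inputs depend on past outputs. This is the purpose of the reversal.

**Remark 3.1.** One pass of (4) costs $O(n^2)$ kernel evaluations, as do $n$ steps of (3), and both algorithms store all inputs. On a stream, one may recompute $\hat f_n$ whenever $n$ doubles. This keeps the total cost $O(n^2)$ and changes the rates below only by constant factors.

For a fixed gain there is also a forward form. Since $z_k=(k+1)u-\sum_{i<k}w_iK_{x_i}$, we have $w_k=\langle u,\psi_k\rangle$ and
$$\hat f_n=\frac1S\sum_{k<n}\tau_ky_k\psi_k,\qquad \psi_k=a\Big((k+1)K_{x_k}-\sum_{i<k}K(x_i,x_k)\psi_i\Big).\tag{7}$$

## IV. Convergence and optimality analysis

Assumptions 2.1–2.2 are in force throughout this section. We take $n\ge h$ and put $n'=h\lceil n/h\rceil\le2n$.

**Theorem 4.1.** Suppose that $\mathrm{PE}(R,h)$ holds, where $R=0$ is allowed, and that $a\kappa h\le1$. Then, for every $u\in\mathscr H_K$,
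$$\mathbb E\langle u,\hat f_n-f^\star\rangle^2\le\Big(\sqrt{(1+Ca\kappa h)\beta}+C\sqrt{\tfrac1a\mathcal D\big(\tfrac1{am}\big)}\Big)^2\,\frac1{S^2}\sum_{i<n'}\mathbb E\|u\|^2_{T_i^{-1}}.\tag{8}$$
In particular:

(i) If $a=1/(\kappa h)$, then for every $m$,
$$\mathbb E\langle u,\hat f_n-f^\star\rangle^2\le\frac{C\sigma^2}n\|u\|^2_{R^{-1}}.$$

(ii) If $a=1/(\kappa\ln n)$, $m=\lceil n/\ln n\rceil$, and $\mathcal D(\lambda)=o(1/\ln(1/\lambda))$ as $\lambda\to0$, then
$$\mathbb E\langle u,\hat f_n-f^\star\rangle^2\le\frac{\beta+o(1)}n\|u\|^2_{R^{-1}}\qquad(n\to\infty).$$
The term $o(1)$ is uniform in $u$ and in the data stream. For each $s>0$, it is also uniform in $f^\star\in\Theta_s$.

*Proof.* Appendix B.

**Remark 4.1.** The quantity $\beta\|u\|^2_{R^{-1}}/n$ is the Cramér–Rao bound for i.i.d. inputs with covariance $R$ and Gaussian noise of variance $\beta$. The tuning in (ii) uses only $n$ and $\kappa$. Thus one output meets this bound for all $u$ and all pairs $(R,h)$ satisfying the hypotheses.

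With $R=0$, inequality (8) imposes no condition on the inputs. For $h=1$, its last factor has the order of the noise variance of the inverse-propensity estimator $n^{-1}\sum_iy_i\langle T_i^{-1}u,K_{x_i}\rangle$. That estimator needs every $T_i$, whereas (4) needs none. There is no conflict with [17] and [18], whose lower bounds are relative to the realized design.

Next we estimate the whole function, using the gain as the regularizer.

**Theorem 4.2.** Suppose that $\mathrm{PE}(R,h)$ holds. Let $\kappa h/n\le\lambda\le\kappa$, $a=1/(\lambda n)$ and $m=n$. Then
$$\mathbb E\|\hat f_n-f^\star\|_R^2\le C\Big(\lambda\mathcal D(\lambda)+\frac{\sigma^2\mathcal N(\lambda)}n\Big),\tag{9}$$
$$\mathbb E\|\hat f_n-f^\star\|^2\le C\Big(\mathcal D(\lambda)+\frac{\sigma^2\kappa}{n\lambda^2}\Big).\tag{10}$$

*Proof.* Appendix B.

**Remark 4.2.** Let $f^\star\in\Theta_s$ with $0\le s\le\frac12$. If the eigenvalues of $R$ are of order $j^{-\alpha}$ with $\alpha>1$, then (9) gives the optimal i.i.d. rate $n^{-(2s+1)/(2s+1+1/\alpha)}$ of [2]. Inequality (10) gives the i.i.d. rate $n^{-s/(s+1)}$ of [4].

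The proof of (10) uses $R$ only pathwise. It therefore holds for random $R$, with $\mathbb E\mathcal D(\lambda)$ in place of $\mathcal D(\lambda)$. In the corresponding bound of [1] for (3), the stochastic term is of larger order than $1/(n\lambda_n^4)$, and the regularization path must have increments $O(a_n^2)$.

We now pass to arbitrary function classes. Let $\nu$ be a probability measure, $0<c\le1$ and $\Theta\subset\mathscr H_K$. Define
$$\mathfrak R_n^{\rm PE}(\Theta)=\inf_{\tilde f}\,\sup\ \mathbb E\|\tilde f-f^\star\|^2_{L^2(\nu)} .$$
The infimum is over all estimators based on $n$ observations. The supremum is over all $f^\star\in\Theta$ and all streams satisfying Assumption 2.2 and $\mathrm{PE}(cL_\nu,h)$. Let $\mathfrak R_n^{\rm iid}(\Theta,\varsigma^2)$ be the corresponding minimax risk for i.i.d. inputs with law $\nu$ and independent $N(0,\varsigma^2)$ noise.

**Theorem 4.3.** There is a universal constant $C_0$ with the following property. For every nonempty $\Theta\subseteq\{f:\|f\|\le B\}$, with $\varsigma^2=C_0(\beta+\kappa hB^2)/c$,
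$$\mathfrak R_n^{\rm iid}(\Theta,\beta)\ \le\ \mathfrak R_n^{\rm PE}(\Theta)\ \le\ C\Big(\mathfrak R_n^{\rm iid}(\Theta,\varsigma^2)+\frac{\varsigma^2}n\Big).$$

*Proof.* Appendix B.

**Remark 4.3.** No convexity or entropy condition is placed on $\Theta$. The theorem therefore covers sparse, additive and shape-constrained subsets of an RKHS ball. The estimator is Birgé's selection rule ([7]), with each comparison decided by a majority vote as in [23]. It uses $\Theta$, $\nu$, $c$, $h$ and $\beta$, and we do not claim that it is computationally efficient.

On source ellipsoids, the constant can be identified. Let $R=cL_\nu$ have positive eigenvalues $\mu_j\asymp j^{-\alpha}$, $\alpha>1$, with orthonormal eigenvectors $e_j$. Fix $s>0$, $B>0$ and $0\le t\le\frac12$. We use the loss $\|R^t(\tilde f-f^\star)\|^2$, which is the RKHS loss for $t=0$ and $c$ times the $L^2(\nu)$ loss for $t=\frac12$. Put
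$$\ell_j=\big(1-(\lambda/\mu_j)^{s+t}\big)_+,\qquad \mathcal P_n=\frac\beta n\sum_j\mu_j^{2t-1}\ell_j,$$
where $\lambda$ is the unique solution of
$$\frac\beta n\sum_j\mu_j^{-2s-1}\frac{\ell_j}{1-\ell_j}=B^2.\tag{11}$$
These are Pinsker's weights and risk ([9]) for observing the coefficients $\langle f^\star,e_j\rangle$ in independent Gaussian noise of variances $\beta/(n\mu_j)$.

**Theorem 4.4.** As $n\to\infty$,
$$\inf_{\tilde f}\,\sup\ \mathbb E\|R^t(\tilde f-f^\star)\|^2=(1+o(1))\,\mathcal P_n\asymp n^{-\frac{2(s+t)}{2s+1+1/\alpha}} .$$
Here the supremum is over $f^\star\in\Theta_s$ and all streams satisfying Assumption 2.2 and $\mathrm{PE}(R,h)$. The upper bound is attained by $\sum_j\ell_j\langle\hat f_n,e_j\rangle e_j$, with $\hat f_n$ tuned as in Theorem 4.1(ii). The lower bound already holds for one i.i.d. input law with Gaussian noise.

*Proof.* Appendix B.

## V. Special case with independent data streams

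Suppose that the pairs $(x_k,y_k)$ are independent, take the natural filtration, and let $\rho^{(k)}$ be the law of $x_k$. Following [1], assume that for a nonzero finite measure $\gamma$,
$$\frac1h\sum_{i=k}^{k+h-1}\rho^{(i)}\ge\gamma,\qquad k=0,h,2h,\dots\tag{12}$$
Write $\gamma=c\nu$, where $\nu$ is a probability measure. In this case the data need not be reversed.

**Corollary 5.1.** Under Assumptions 2.1–2.2, independence and (12), the stream satisfies $\mathrm{PE}(cL_\nu,h)$. If $h$ divides $n$, then Theorems 4.1 and 4.2 also hold with $\hat f_n$ replaced by $S^{-1}\sum_{k=1}^nf_k$, where $f_0=0$ and
$$f_{k+1}=f_k-a\big(f_k(x_k)-\min\{1,(k+1)/m\}\,y_k\big)K_{x_k}.$$

*Proof.* Appendix C.

**Remark 5.1.** The marginal laws must converge in [10] and vary slowly in [1]. Here they may change arbitrarily at every step, subject only to (12). No Hölder condition on the kernel is needed.

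## VI. An example with feedback

We show that the standard algorithms do not satisfy (9). Let $\mathscr H_K$ have the orthonormal basis $\{e_j\}_{j\ge0}\cup\{e'_l\}_{l\ge0}$. Let $\mathscr X$ be a set of integers indexing the features $e'_l$, $e_0\pm e'_l$ and $e_j$, for $l\ge0$ and $j\ge1$. Then $\kappa=2$.

Let the $v_k$ be independent uniform random signs. Independently of them, let the $J_l$ be i.i.d. with $\mathbb P(J_l=j)=2^{-j}$, $j\ge1$. Choose the inputs by
$$K_{x_{3l}}=e'_l,\qquad K_{x_{3l+1}}=e_0+v_{3l}e'_l,\qquad K_{x_{3l+2}}=e_{J_l}.$$
Then Assumption 2.2 holds with $\beta=1$, and $\mathrm{PE}(R,3)$ holds with $R=\frac13\sum_{j\ge0}2^{-j}e_j\otimes e_j$. Theorem 4.2 with $\lambda=6/n$ gives
$$\sup_{\|f^\star\|\le1}\mathbb E\|\hat f_n-f^\star\|_R^2\le C\,\frac{\ln n}n .$$

**Proposition 6.1.** Let $n\ge6$ be a multiple of $3$, and let $M_0\ge1$. Let $\tilde f$ be either of the following estimators, with deterministic tuning that may depend on $n$.

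(a) The minimizer of $\sum_{k<n}(y_k-f(x_k))^2+\lambda\|f\|^2$, for any $\lambda>0$.

(b) Any convex combination of the iterates $f_0=0,f_1,\dots,f_n$ of (3), where $a_k>0$ is non-increasing, $\sum_{k<n}a_k\le M_0na_n$, $\lambda_k\ge0$ and $a_k(2+\lambda_k)\le1$.

Then
$$\sup_{\|f^\star\|\le1}\mathbb E\|\tilde f-f^\star\|_R^2\ge\frac{n^{-2/3}}{CM_0}.$$

*Proof.* Appendix C.

The condition on $\sum_ka_k$ holds for constant gains and for the polynomial gains of [1].

## VII. Conclusions

Persistence of excitation alone gives the i.i.d. minimax theory in an RKHS, up to constants and a parametric term for every bounded class, and with the exact constant on source ellipsoids. Under feedback, the choice of algorithm matters. Ridge regression and the forward recursion can be polynomially suboptimal, and reversing the order of the data removes the loss. Two questions remain open here: a data-driven choice of $\lambda$ in Theorem 4.2 when $R$ is unknown, and the case $f^\star\notin\mathscr H_K$.

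## Appendix A. Proof in Section III

**Proof of Proposition 3.1.** By (4), $g_k=(I-aH_k)g_{k+1}+a\tau_ky_kK_{x_k}$. Taking the inner product with $z_k=u+r_k$ gives
$$\langle u,g_k\rangle+\langle r_k,g_k\rangle=\langle r_{k+1},g_{k+1}\rangle+\tau_kw_ky_k .$$
Summing over $k<n$ and using $r_0=g_n=0$ proves the first identity.

Next, $w_kK_{x_k}=aH_kz_k=u+r_k-r_{k+1}$. Since $r_0=0$ and $\tau_n=0$, summation by parts gives
$$\sum_{k<n}\tau_kw_kK_{x_k}=Su-\sum_{k=1}^n(\tau_{k-1}-\tau_k)r_k=Su-\bar r .$$
Substituting (1) into the first identity yields (6). ∎

## Appendix B. Proofs in Section IV

We need the energy estimate for two different sequences of operators, so we state it in general form. Let $G_k$ be $\mathcal F_k$-measurable operators with $0\preceq G_k\preceq\kappa I$. Define $T_i$, $z_k$, $r_k$ and $\bar r$ by (2) and (5), with $G_k$ in place of $H_k$. Fix $\lambda>0$ and assume that
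$$\delta:=\max\{a\kappa h,\ a\lambda n\}\le1 .$$
With $i$ ranging over $0\le i<n'$, put
$$A=a^2\sum_i\mathbb E\|z_i\|^2_{G_i},\qquad V=a^2\sum_i\mathbb E\|z_i\|^2_{T_i},\qquad X=a\max_i\mathbb E\|z_i\|^2,$$
$$U=a^2h^2\sum_i\mathbb E\|u\|^2_{G_i},\qquad N=\sum_i\mathbb E\|u\|^2_{(T_i+\lambda)^{-1}},\qquad F=\big(\sqrt U+a\kappa h\sqrt A\big)^2 .$$
Each $I-aG_k$ is a contraction. Hence $\|z_k\|\le(k+1)\|u\|$, and all these quantities are finite.

**Lemma B.1.**

(a) Both for $Q_i=G_i$ and for $Q_i=T_i$, we have $a^2\sum_i\mathbb E\|z_i-z_{[i]}\|^2_{Q_i}\le F$. Moreover, $\sqrt V\le\sqrt A+2\sqrt F$.

(b) $U\le2\delta a\kappa hN$, $A\le(1+C\delta)N$ and $V+X\le CN$.

(c) If $T_i\succeq R\succeq0$ a.s. for all $i$, then $\mathbb E\|\bar r\|^2_{R+1/(am)}\le CN/(a^2m)$.

*Proof.* (a) By (5),
$$z_i-z_{[i]}=(i-[i])u-a\sum_{j=[i]}^{i-1}G_jz_j .$$
Since $\|G_jz_j\|^2\le\kappa\|z_j\|^2_{G_j}$ and $Q_i\preceq\kappa I$,
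$$a\|z_i-z_{[i]}\|_{Q_i}\le ah\|u\|_{Q_i}+a\kappa\sqrt h\,\Big(a^2\sum_{j=[i]}^{[i]+h-1}\|z_j\|^2_{G_j}\Big)^{1/2}.$$
Apply Minkowski's inequality in $L^2(\Omega\times\{0,\dots,n'-1\})$, and note that $\sum_i\mathbb E\|u\|^2_{T_i}=\sum_i\mathbb E\|u\|^2_{G_i}$. This proves the first claim.

Since $z_{[i]}$ is $\mathcal F_{[i]-1}$-measurable,
$$\sum_i\mathbb E\|z_{[i]}\|^2_{T_i}=\sum_i\mathbb E\|z_{[i]}\|^2_{G_i}.$$
Two applications of the triangle inequality now give the second claim.

(b) Since $T_i\preceq\kappa I$, we have $n'\|u\|^2\le(\kappa+\lambda)N$. Using $h\le n$,
$$U\le a^2h^2\kappa(\kappa+\lambda)N\le2\delta a\kappa hN\le2\delta^2N .$$
From (5),
$$\|z_k\|^2\le\|r_k\|^2+2\langle z_k,u\rangle,\qquad \|r_{k+1}\|^2\le\|z_k\|^2-(2-\delta)a\|z_k\|^2_{G_k}.$$
Put $Y=a\sum_i\mathbb E|\langle z_i,u\rangle|$. Summing these inequalities from $r_0=0$ gives
$$X\le2Y,\qquad (2-\delta)A\le2Y .$$
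By the Cauchy–Schwarz inequality and $a\lambda n'\le2\delta$,
$$Y^2\le\Big(a^2\sum_i\mathbb E\|z_i\|^2_{T_i+\lambda}\Big)N\le(V+2\delta X)N.\tag{B.1}$$

Let $M=\max\{Y,N\}$. Then $A\le(1+\delta)M$, $X\le2M$ and $\sqrt F\le3\delta\sqrt M$. Part (a) gives $V\le(1+C\delta)M$. Now (B.1) yields $Y^2\le(1+C\delta)MN$, and therefore $M\le(1+C\delta)N$. This proves (b).

(c) We have $\|r_{k+1}\|\le\|z_k\|$. Since $R\preceq T_k\preceq\kappa I$ and $a\kappa\le1$,
$$\|r_{k+1}\|_R\le\|z_k\|_{T_k}+a\sqrt\kappa\,\|G_kz_k\|\le\|z_k\|_{T_k}+\|z_k\|_{G_k}.$$
Jensen's inequality gives $\mathbb E\|\bar r\|^2_{R+1/(am)}\le(2V+2A+X)/(a^2m)$, and (b) completes the proof. ∎

**Proof of Theorem 4.1.** Take $G_k=H_k$, and take $\lambda$ so small that $\delta=a\kappa h$. Then $N\le\sum_i\mathbb E\|u\|^2_{T_i^{-1}}$.

By Assumption 2.2, the variables $w_kv_k=a\langle z_k,v_kK_{x_k}\rangle$ are martingale differences, and
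$$\mathbb E\Big(\sum_{k<n}\tau_kw_kv_k\Big)^2\le\beta A.\tag{B.2}$$
By the Cauchy–Schwarz inequality and Lemma B.1(c),
$$\mathbb E\langle\bar r,f^\star\rangle^2\le\frac{CN}{a^2m}\|f^\star\|^2_{(R+1/(am))^{-1}}=\frac{CN}a\,\mathcal D\Big(\frac1{am}\Big).$$
Now (6), Lemma B.1(b) and Minkowski's inequality give (8).

Inversion reverses the operator order, so $\|u\|_{T_i^{-1}}\le\|u\|_{R^{-1}}$. Part (i) follows from $\mathcal D\le\|f^\star\|^2$, $S\ge n/2$ and $n'\le2n$.

In part (ii), $a\kappa h\to0$ and $n'/S^2=(1+o(1))/n$. Since $\mathcal D$ is non-decreasing,
$$a^{-1}\mathcal D(1/(am))\le\kappa\ln n\;\mathcal D(\kappa\ln^2n/n)\to0 .$$
None of these limits involves $u$ or the stream, and the last is uniform on $\Theta_s$. ∎

For Theorem 4.2 we compare (5) with its conditionally averaged version. From now on, $A,V,U,N,F$ refer to $G_k=H_k$. Let $\tilde z_k$ and $\tilde r_k$ solve (5) with $T_k$ in place of $H_k$, and put $\Delta_k=z_k-\tilde z_k=r_k-\tilde r_k$.

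**Lemma B.2.** If $a\kappa h\le1$, then $\max_{k\le n'}\mathbb E\|\Delta_k\|^2\le C(\kappa hA+U/a)$.

*Proof.* Fix a window starting at $k$. In this proof, sums over $i$ run through that window. Put
$$T=T_k,\quad P=I-aT,\quad \zeta_i=a(H_i-T)z_i,\quad \Sigma=\sum_i\|\zeta_i\|,\quad \eta=\sqrt{ah}\,\|\Delta_k\|_T .$$
Then $\Delta_{i+1}=P\Delta_i-\zeta_i$. Thus $\|\Delta_i\|\le\|\Delta_k\|+\Sigma$ inside the window, and
$$\Delta_{k+h}=P^h\Delta_k-\sum_iP^{k+h-1-i}\zeta_i .$$
Since $0\preceq ahT\preceq I$, the spectral theorem gives
$$\|P^h\Delta_k\|^2\le\|\Delta_k\|^2-\tfrac12\eta^2,\qquad \|(I-P^j)\Delta_k\|\le2\eta\quad(0\le j\le2h).$$
Expanding the square, we obtain
$$\|\Delta_{k+h}\|^2\le\|\Delta_k\|^2-\tfrac12\eta^2-2\sum_i\langle\Delta_k,\zeta_i\rangle+4\eta\Sigma+\Sigma^2 .$$

Both $\Delta_k$ and $z_k$ are $\mathcal F_{k-1}$-measurable. Hence
$$\mathbb E\sum_i\langle\Delta_k,(H_i-T)z_k\rangle=0,\qquad a\sum_i\mathbb E\|\Delta_k\|^2_{H_i+T}=2\mathbb E\eta^2 .$$
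So $z_i$ may be replaced by $z_i-z_k$ in $\mathbb E\sum_i\langle\Delta_k,\zeta_i\rangle$. The Cauchy–Schwarz inequality then gives
$$\Big|\mathbb E\sum_i\langle\Delta_k,\zeta_i\rangle\Big|\le(2\mathbb E\eta^2)^{1/2}\Big(a\sum_i\mathbb E\|z_i-z_k\|^2_{H_i+T}\Big)^{1/2}.$$
By Young's inequality, the term $-\frac12\mathbb E\eta^2$ absorbs both factors involving $\eta$. Therefore
$$\mathbb E\|\Delta_{k+h}\|^2\le\mathbb E\|\Delta_k\|^2+C\,\mathbb E\Sigma^2+Ca\sum_i\mathbb E\|z_i-z_k\|^2_{H_i+T}.$$

Also, $\Sigma^2\le2\kappa ha^2\sum_i\|z_i\|^2_{H_i+T}$. Summing over windows from $\Delta_0=0$ and using Lemma B.1(a) yields
$$\max_{k\le n'}\mathbb E\|\Delta_k\|^2\le C\big(\kappa h(A+V)+F/a\big).$$
The lemma follows from $V\le2A+8F$, $\kappa h\le1/a$ and $F/a\le2U/a+2\kappa hA$. ∎

**Proof of Theorem 4.2.** Here $\delta=1$ and $1/(am)=\lambda$. Each $\tilde r_k$ is a bounded linear function of $u$. We may therefore define a random element $b\in\mathscr H_K$ by
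$$\langle u,b\rangle=-\frac1S\Big\langle\frac1n\sum_{k=1}^n\tilde r_k,\ f^\star\Big\rangle\qquad\text{for all }u .$$
Put $\xi=\hat f_n-f^\star-b$.

For almost every fixed outcome $\omega$, apply Lemma B.1(c) to the deterministic sequence $G_i=T_i(\omega)$. For all $u$ simultaneously, it gives
$$\Big\|\frac1n\sum_{k=1}^n\tilde r_k\Big\|^2_{R+\lambda}\le C\lambda^2n^2\|u\|^2_{(R+\lambda)^{-1}} .$$
Hence $\langle u,b\rangle^2\le C\lambda\mathcal D(\lambda)\|u\|^2_{(R+\lambda)^{-1}}$. Choosing $u=(R+\lambda)b$ yields
$$\|b\|_R^2+\lambda\|b\|^2\le C\lambda\mathcal D(\lambda)\quad\text{a.s.}\tag{B.3}$$

By (6),
$$S\langle u,\xi\rangle=\sum_{k<n}\tau_kw_kv_k-\frac1n\sum_{k=1}^n\langle\Delta_k,f^\star\rangle .$$
For deterministic $u$, (B.2) and Lemma B.2 therefore give
$$\mathbb E\langle u,\xi\rangle^2\le\frac C{n^2}\Big(\sigma^2A+\|f^\star\|^2\frac Ua\Big).\tag{B.4}$$

Let $\{e_j\}$ be an orthonormal basis. By Lemma B.1(b), the right side of (B.4) is at most $C\sigma^2\|u\|^2_{(R+\lambda)^{-1}}/n$. Summing over $u=R^{1/2}e_j$ gives $\mathbb E\|\xi\|_R^2\le C\sigma^2\mathcal N(\lambda)/n$. With (B.3), this proves (9).

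For (10), sum (B.4) over $u=e_j$. The bound $\|z_i\|\le(i+1)\|u\|$ implies $\|\psi_i\|\le a(i+1)\sqrt\kappa$ in (7). So the values of $A$ sum to $\sum_i\mathbb E\|\psi_i\|^2\le8a^2\kappa n^3$. The values of $U/a$ sum to at most $ah^2\kappa n'\le2hn$. Thus
$$\mathbb E\|\xi\|^2\le C\Big(\frac{\sigma^2\kappa}{n\lambda^2}+\frac{h\|f^\star\|^2}n\Big)\le\frac{C\sigma^2\kappa}{n\lambda^2},$$
where the last step uses $\lambda\le\kappa$. With (B.3), this proves (10). ∎

**Proof of Theorem 4.3.** The first inequality holds because the i.i.d. stream with noise variance $\beta$ is admissible. For the second, write $d(f,g)=\|f-g\|_{L^2(\nu)}$. Since $L_\nu$ is compact, $\Theta$ is totally bounded for $d$.

*Step 1: tests.* Consider $n_0$ consecutive observations starting at time $k$, where $h$ divides both $k$ and $n_0$. Let $\hat f$ be the output of (4) on this segment, with $a=1/(\kappa h)$ and $m=1$.

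Conditionally on any event of $\mathcal F_{k-1}$ with positive probability, the shifted stream satisfies the same assumptions. Theorem 4.1(i) with $u=L_\nu g$ therefore gives, for every $g\in\mathscr H_K$,
$$\mathbb E\big[\langle\hat f-f^\star,g\rangle^2_{L^2(\nu)}\,\big|\,\mathcal F_{k-1}\big]\le\frac{\sigma_1^2}{n_0}\|g\|^2_{L^2(\nu)}.\tag{B.5}$$
Here $\sigma_1^2=C_1(\beta+\kappa hB^2)/c$, with a universal $C_1\ge1$.

Let $f,g\in\Theta$ with $D=d(f,g)>0$. Take $n_0$ to be the least multiple of $h$ with $n_0\ge256\sigma_1^2/D^2$. Since $D^2\le4\kappa B^2$, this threshold exceeds $h$, and so $n_0\le512\sigma_1^2/D^2$.

Split the data into $J=\lfloor n/n_0\rfloor$ segments. Each segment votes for whichever of $f$ and $g$ is closer to its output, and the majority wins. All ties, including the case $J=0$, are broken by a fixed order.

Suppose that $d(f^\star,f)\le D/4$. A vote for $g$ then requires $\langle\hat f-f^\star,g-f\rangle_{L^2(\nu)}\ge D^2/4$. By (B.5), this has conditional probability at most $1/16$. With $\sigma_2^2=4096\sigma_1^2$, it follows that
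$$\mathbb P(g\text{ beats }f)\le2^J16^{-J/2}=2^{-J}\le2\exp(-4nD^2/\sigma_2^2).\tag{B.6}$$

*Step 2: selection.* Let $M(\epsilon)$ be the largest size of a subset of $\Theta$ whose pairwise distances lie in $(\epsilon,4\epsilon]$. With $\sup\emptyset=0$, put
$$\epsilon_*=\sup\{\epsilon>0:\ln M(\epsilon)\ge n\epsilon^2/\sigma_2^2\},\qquad \epsilon=2\max\{\epsilon_*,\sigma_2/\sqrt n\}.$$
Let $\Gamma$ be a maximal subset of $\Theta$ with pairwise distances greater than $2\epsilon$. Choose $f^\circ\in\Gamma$ with $d(f^\circ,f^\star)\le2\epsilon$.

Every ball of radius $2\varrho$ in $\Theta$ is covered by $M(\varrho)$ balls of radius $\varrho$. A ball of radius $\epsilon$ contains at most one point of $\Gamma$. Hence the number of points of $\Gamma$ within $2^{i+1}\epsilon$ of $f^\circ$ is at most
$$\prod_{j=0}^iM(2^j\epsilon)\le\exp\big(\tfrac43\,4^in\epsilon^2/\sigma_2^2\big).$$

For $f\in\Gamma$, let $\operatorname{rad}(f)$ be the largest distance from $f$ to a point of $\Gamma$ that beats it, or $0$ if there is none. Let $\tilde f$ minimize $\operatorname{rad}$ over $\Gamma$. If $\tilde f\ne f^\circ$, one of them beats the other, so $d(\tilde f,f^\circ)\le\operatorname{rad}(f^\circ)$. For $i\ge3$, (B.6) and a union bound give
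$$\mathbb P\big(2^i\epsilon<\operatorname{rad}(f^\circ)\le2^{i+1}\epsilon\big)\le2e^{-4^i}.$$
Consequently, $\mathbb E\,d(\tilde f,f^\star)^2\le C\epsilon^2\le C(\epsilon_*^2+\sigma_2^2/n)$.

*Step 3: comparison with i.i.d. data.* Put $\varsigma^2=32\sigma_2^2$, which defines $C_0$. If $\epsilon_*\le4\sigma_2/\sqrt n$, the proof is complete. Otherwise, choose $\epsilon'>\epsilon_*/2$ with $\ln M(\epsilon')\ge n\epsilon'^2/\sigma_2^2\ge4$.

In the i.i.d. model with noise variance $\varsigma^2$, the corresponding $M(\epsilon')$ functions have pairwise Kullback–Leibler divergences at most $8n\epsilon'^2/\varsigma^2\le\frac14\ln M(\epsilon')$. By Fano's inequality, every rule for identifying the true function has worst-case error probability at least
$$1-\frac14-\frac{\ln2}{\ln M(\epsilon')}\ge\frac12 .$$
Thus $\mathfrak R_n^{\rm iid}(\Theta,\varsigma^2)\ge\epsilon'^2/8\ge\epsilon_*^2/32$, and Step 2 gives the result. ∎

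**Proof of Theorem 4.4.** Put $p=s+t$ and $\varepsilon_n=\beta\lambda^{2t-1}/n$. The left side of (11) decreases continuously and strictly from $\infty$ to $0$ on $(0,\max_j\mu_j]$. So $\lambda$ is well defined, and $\lambda\to0$ as $n\to\infty$. Equation (11) is equivalent to
$$\lambda^{2p}B^2=\frac\beta n\sum_j\mu_j^{2t-1}\ell_j(1-\ell_j).\tag{B.7}$$

The sums in (B.7) and in $\mathcal P_n$ have $O(\lambda^{-1/\alpha})$ nonzero terms, each at most $\lambda^{2t-1}$. For a large enough constant $C'$, the number of indices with $2\lambda\le\mu_j\le C'\lambda$ is of order $\lambda^{-1/\alpha}$. Each such index contributes a term of order $\lambda^{2t-1}$. Hence
$$\mathcal P_n\asymp\lambda^{2p}\asymp\varepsilon_n\lambda^{-1/\alpha},\qquad \lambda\asymp n^{-1/(2s+1+1/\alpha)},\qquad \varepsilon_n=o(\mathcal P_n).$$

*Upper bound.* Let $\Lambda=\sum_j\ell_je_j\otimes e_j$ and $q=R^t(\Lambda-I)f^\star$. Then
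$$R^t(\Lambda\hat f_n-f^\star)=R^t\Lambda(\hat f_n-f^\star)+q .$$
Since $\mu_j^p(1-\ell_j)\le\lambda^p$, we have $\|q\|^2\le\lambda^{2p}B^2$. Theorem 4.1(ii) with $u=e_j$ gives
$$\mathbb E\|R^t\Lambda(\hat f_n-f^\star)\|^2\le(1+o(1))\frac\beta n\sum_j\mu_j^{2t-1}\ell_j^2 .$$
By (B.7), these two bounds add up to at most $(1+o(1))\mathcal P_n$.

The cross term is $2\mathbb E\langle u,\hat f_n-f^\star\rangle$ with $u=\Lambda R^tq$, and $\|u\|^2_{R^{-1}}\le\lambda^{2t-1}\|q\|^2$. By Theorem 4.1(ii), it is $O(\sqrt{\varepsilon_n\mathcal P_n})=o(\mathcal P_n)$. All these estimates are uniform in $f^\star$ and in the stream.

*Lower bound.* We adapt Pinsker's Bayesian argument. Fix $x^\circ\in\mathscr X$. Take i.i.d. inputs with law $c\nu+(1-c)\delta_{x^\circ}$ and independent $N(0,\beta)$ noise. Their covariance operator is $R$ plus a positive operator of rank at most one, so $\mathrm{PE}(R,h)$ holds.

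Fix $\eta\in(0,1)$. By smoothly truncating a Gaussian density, choose a smooth, compactly supported density with second moment at most $1-\eta$ and Fisher information at most $(1-\eta)^{-2}$. Draw $\xi_j$ independently from it, and put
$$f^\star=\sum_{j:\ell_j>0}\omega_j\xi_je_j,\qquad \omega_j^2=\frac\beta{n\mu_j}\cdot\frac{\ell_j}{1-\ell_j}.$$

The matrix van Trees inequality ([24]) states that the Bayes mean square error matrix of any estimator dominates the inverse of the sum of the Fisher information matrices of the data and of the prior. For the coefficients $\omega_j\xi_j$, that sum is at most $(1-\eta)^{-2}(D+\zeta\zeta^\top)$ for some vector $\zeta$, where
$$D=\operatorname{diag}\big(n\mu_j/\beta+\omega_j^{-2}\big)=\operatorname{diag}\big(n\mu_j/(\beta\ell_j)\big).$$
By the Sherman–Morrison formula, $(D+\zeta\zeta^\top)^{-1}=D^{-1/2}(I-Q)D^{-1/2}$, with $Q\succeq0$ and $\operatorname{tr}Q\le1$. The numbers $\mu_j^{2t}/D_{jj}$ sum to $\mathcal P_n$, and each is at most $\varepsilon_n$. So the Bayes risk is at least $(1-\eta)^2(\mathcal P_n-\varepsilon_n)$.

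It remains to discard the prior mass outside $\Theta_s$. We have $\|R^{-s}f^\star\|^2=\sum_jc_j\xi_j^2$, where $c_j=\mu_j^{-2s}\omega_j^2$. These coefficients satisfy
$$\sum_jc_j=B^2,\qquad \max_jc_j\le\lambda^{-2p}\varepsilon_n=O(\lambda^{1/\alpha}).$$
Hoeffding's inequality gives $\mathbb P(f^\star\notin\Theta_s)\le\exp(-c_\eta\lambda^{-1/\alpha})=o(\mathcal P_n)$, for some $c_\eta>0$.

By projecting $R^t\tilde f$ onto the compact convex set $R^t\Theta_s$, we may restrict attention to estimators with values in $\Theta_s$. Their loss is bounded on the support of the prior, uniformly in $n$. The minimax risk is therefore at least $((1-\eta)^2-o(1))\mathcal P_n$. Let $\eta\downarrow0$. ∎

## Appendix C. Proofs in Sections V and VI

**Proof of Corollary 5.1.** By independence and (12),
$$\|f\|^2_{T_i}=\frac1h\sum_{j=[i]}^{[i]+h-1}\int f^2\,\mathrm d\rho^{(j)}\ge c\|f\|^2_{L^2(\nu)},$$
which is $\mathrm{PE}(cL_\nu,h)$.

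Now reverse the order of the first $n$ observations. The new stream is independent and satisfies Assumption 2.2 for its own natural filtration. Since $h$ divides $n$, its windows are those of the original stream in a different order. Algorithm (4) applied to the new stream is exactly the stated forward recursion, so Theorems 4.1 and 4.2 apply. ∎

**Proof of Proposition 6.1.** We use only $f^\star\in\{0,e_0,e_1,\dots\}$. For each $j$, the risk is at least $2^{-j}/3$ times the squared bias of $\langle\tilde f,e_j\rangle$. Put $\bar a=1/\lambda$ in case (a) and $\bar a=a_n$ in case (b).

*Suppose that $\bar a\le n^{-1/3}$.* Let $f^\star=e_j$ with $j\ge1$. In case (a), if $e_j$ is sampled $N_j$ times, then
$$\mathbb E\langle\tilde f,e_j\rangle=\mathbb E\frac{N_j}{N_j+\lambda}\le2^{-j}n\bar a .$$
In case (b), the sequence $\mathbb E\langle f_k,e_j\rangle$ is nonnegative and increases by at most $2^{-j}a_k$ at step $k$. So in both cases $\mathbb E\langle\tilde f,e_j\rangle\le2^{-j}M_0n^{2/3}$.

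Choose the least $j$ with $2^j\ge2M_0n^{2/3}$. The bias has size at least $\frac12$, and the risk is at least $n^{-2/3}/(48M_0)$.

*Suppose that $\bar a>n^{-1/3}$, in case (a).* Let $f^\star=0$. Write $\theta=\langle f,e_0\rangle$ and $\gamma_l=v_{3l}\langle f,e'_l\rangle$. The part of the objective that involves these coordinates is
$$\sum_{l<n/3}\big[(1-\gamma_l)^2+(v_{3l+1}-\theta-\gamma_l)^2+\lambda\gamma_l^2\big]+\lambda\theta^2 .$$
Taking expectations in its normal equations gives
$$(2+\lambda)\mathbb E\gamma_l+\mathbb E\theta=1,\qquad \sum_{l<n/3}(\mathbb E\theta+\mathbb E\gamma_l)+\lambda\mathbb E\theta=0 .$$
Since $\lambda<n^{1/3}\le n/3$,
$$|\mathbb E\theta|=\frac1{(2+\lambda)(1+3\lambda/n)-1}\ge\frac1{3+2\lambda}\ge\frac{n^{-1/3}}5 .$$
The risk is at least $n^{-2/3}/75$.

*Suppose that $\bar a>n^{-1/3}$, in case (b).* Let $f^\star=\theta^\star e_0$ with $\theta^\star\in\{0,1\}$, and put $\theta_k=\mathbb E\langle f_k,e_0\rangle$. At $k=3l+1$ we have $\langle f_k,e'_l\rangle=a_{3l}v_{3l}$, and so
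$$\theta_{k+1}=(1-a_k-a_k\lambda_k)\theta_k+a_k(\theta^\star-a_{3l}).$$
At all other times, $\theta_{k+1}=(1-a_k\lambda_k)\theta_k$. Therefore
$$\mathbb E\langle\tilde f,e_0\rangle=\sum_l\pi_l(\theta^\star-a_{3l}),$$
with weights $\pi_l\ge0$ that do not depend on $\theta^\star$.

If $\sum_l\pi_l\le\frac12$, the bias for $\theta^\star=1$ has size at least $\frac12$. Otherwise, the bias for $\theta^\star=0$ has size at least $a_n/2>n^{-1/3}/2$. In either case the risk is at least $n^{-2/3}/12$. ∎
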